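\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\med}{med}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title[Optimal estimation of dynamic networks]{Optimal estimation of change points and dynamic networks for high-dimensional nonstationary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study high-dimensional time series whose covariance matrix drifts smoothly and jumps at unknown times. Each coordinate has $2q>4$ moments, and its cumulative functional dependence decays polynomially with exponent $A>0$. We determine, up to constants, the smallest detectable jump, the best accuracy with which a jump can be dated, and the minimax uniform rate for the covariance matrix function. A jump of size $\delta$ above the detection boundary is dated with error $O_\P(1/(n\delta^2))$, which involves neither the dimension $p$ nor a logarithm. Small jumps of fixed size can be counted consistently if and only if $p=o(n^{q(1+2A)}\log^qn)$, and they are then dated at rate $1/n$. The precision matrices and the network are recovered as accurately next to the change points as between them. These results sharpen the main theorems of Xu, Chen and Wu.
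\end{abstract}
\maketitle

\section{Introduction}

The partial correlation network of a random vector is the support of its precision matrix. For data recorded over a long period, such as asset returns or brain signals, this network may move gradually most of the time and abruptly at a few dates. One must then find the dates and estimate the network between them, often from observations that are heavy-tailed and serially dependent.

Much is known about each kind of movement separately. Without breaks, covariance and precision matrices are treated in \cite{CLL,LKL} for independent samples and in \cite{CXW,ZW} under functional dependence. Truncation permits an exponentially large dimension when the dependence decays exponentially \cite{XGLK}. For piecewise constant moments, change points are localized in \cite{WYR,Luo} under sub-Gaussian tails. Heavy tails are allowed in \cite{CL}, for regression with independent observations; the max-norm localization rate there carries a factor $\log(p\log n)$. Chen, Wang and Wu \cite{CWW} detect and then refine jumps in a smooth high-dimensional mean with linear process errors.

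The closest work is that of Xu, Chen and Wu \cite{XCW}, who allow drift, breaks, nonlinear dependence and polynomial tails together. Their Theorems 4.3 and 4.4 concern jumps of fixed size and are expressed through
\begin{equation}\label{eq:old}
h_\diamond^2\asymp (J/n)^{2/3}+(n^{-1}\log p)^{1/3}.
\end{equation}
Here $J\gtrsim p^{2/q}(n^{1/q}\vee n^{1/2-A})$ when the variances are bounded below. Change points are estimated at rate $h_\diamond^2$. Covariances are estimated at rate $h_\diamond^2$ away from the change points and at the slower rate $h_\diamond^{3/2}$ near them. Three questions remain. First, must the dating error grow with the dimension? Second, is a polynomial restriction on $p$ needed, or would a robust method remove it, as under exponential decay? Third, what are the optimal rates, and do they deteriorate near a break?

We answer all three. Let $\alpha=1$ for Lipschitz drift and $\alpha=2$ for twice differentiable drift, and put
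\begin{equation}\label{eq:rho}
\begin{gathered}
p_n^*=n^{q(1+2A)}(\log n)^q,\qquad \beta=2q+\frac{1+q(1+2A)}{\alpha},\\
\rho_n=\Big(\frac{\log n}{n}\Big)^{\alpha/(2\alpha+1)}\vee\Big(\frac{p}{p_n^*}\Big)^{1/\beta}.
\end{gathered}
\end{equation}
We show that $\rho_n$ is both the detection boundary for jumps and the minimax uniform estimation rate. Every jump whose size $\delta$ exceeds a large multiple of $\rho_n$ is dated at the univariate rate $1/(n\delta^2)$. The upper and lower bounds agree, logarithms included.

Several ingredients are borrowed. Truncation and medians of block means are standard in robust estimation \cite{LM}, and refinement of a detected jump by least squares appears in \cite{GHK}. Our weights for selecting matrix entries combine volume sampling \cite{DRVW} with the exponential mechanism \cite{MT}. We derive a moment inequality from entropy tensorization in the manner of \cite{BBLM}. The new steps are a deviation bound for all $p^2$ entries whose polynomial term counts only $p$ rows (Lemma \ref{lem:block}), a proof that the selection costs nothing in dating accuracy, and a process without breaks that imitates one.

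Throughout, $C$ and $c$ are positive constants that depend only on the model constants $(q,A,N,L,c_1)$ below, unless stated otherwise. We write $\|Z\|_k=(\E|Z|^k)^{1/k}$ and use $|\cdot|$ for the Euclidean norm. For a matrix, $|M|_\infty$ is the largest absolute entry, $|M|_1$ the sum of the absolute entries and $|M|_{L_1}$ the largest absolute column sum.

Section \ref{sec:model} describes the model and Section \ref{sec:method} the estimators. The theorems are stated in Section \ref{sec:theory} and proved in Section \ref{sec:proof}.

\section{Time series model}\label{sec:model}

Let $(\varepsilon_i)_{i\in\mathbb Z}$ be i.i.d.\ random vectors and $\cF_i=(\dots,\varepsilon_{i-1},\varepsilon_i)$. The observations are
\[
X_i=H(\cF_i;i/n)\in\mathbb R^p,\qquad i=1,\dots,n,\quad n\ge2,
\]
where $H=(H_1,\dots,H_p)$ is measurable and $\E H(\cF_0;t)=0$. Let $\Sigma(t)=(\sigma_{jk}(t))$ be the covariance matrix of $H(\cF_0;t)$. Let $\cF_{i,\{s\}}$ be $\cF_i$ with $\varepsilon_{i-s}$ replaced by an independent copy. Fix $q>2$ and $A>0$, and write $r=2q$. The functional dependence measure \cite{Wu05} is
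\[
\theta_{s,j}=\sup_{0\le t\le1}\|H_j(\cF_0;t)-H_j(\cF_{0,\{s\}};t)\|_r .
\]

\begin{ass}[Moments and dependence]\label{a:dep}
For all $j$, $t$ and $s\ge0$, $\|H_j(\cF_0;t)\|_r\le N$ and $\sum_{k\ge s}\theta_{k,j}\le N(s+1)^{-A}$.
\end{ass}

The change points $0=t^{(0)}<t^{(1)}<\dots<t^{(\iota)}<t^{(\iota+1)}=1$, with $\iota\ge0$ unknown, cut $[0,1]$ into pieces $[t^{(l)},t^{(l+1)})$. The last piece includes $1$.

\begin{ass}[Smoothness of order $\alpha\in\{1,2\}$]\label{a:smooth}
For $t,t'$ in the same piece and all $j$, $\|H_j(\cF_0;t)-H_j(\cF_0;t')\|_2\le L|t-t'|$. If $\alpha=2$, each $\sigma_{jk}$ is in addition $\mathcal C^2$ on every piece, with $|\sigma_{jk}''|\le L$.
\end{ass}

\begin{ass}[Spacing and size of the jumps]\label{a:jump}
Every piece has length at least $c_1$, and $\delta_l:=|\Sigma(t^{(l)})-\Sigma(t^{(l)}-)|_\infty\ge\delta$ for $1\le l\le\iota$.
\end{ass}

Let $\cP(\delta)$ be the class of processes satisfying these assumptions. It places no restriction on the dependence between coordinates. This is the model of \cite{XCW} with its constants made uniform, except that $\delta$ may now tend to zero. (The spacing condition there is printed with a maximum over the pieces, but its proof uses the minimum.) The next condition is needed only for network recovery.

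\begin{ass}[Sparsity]\label{a:sparse}
$\Omega(t)=\Sigma(t)^{-1}=(\omega_{jk}(t))$ exists and $|\Omega(t)|_{L_1}\le\kappa_p$ for all $t$.
\end{ass}

\section{Method: change point estimation and support recovery}\label{sec:method}

The procedure uses a target accuracy $\eta\in(0,1)$, an integer constant $K$ and a constant $\Lambda\ge1$. Set
\[
m=\lceil n\eta^{1/\alpha}\rceil,\qquad h=m/n,\qquad \tau=\eta^{-1/(r-2)},\qquad \nu=\Lambda\eta .
\]
Let $x_{ij}=(-\tau)\vee(X_{ij}\wedge\tau)$, and let $Y_i$ be the matrix with entries $Y_{i,a}=x_{ij}x_{ik}$, $a=(j,k)$. For $1\le b\le n/m$, block $b$ is $I_b=\{(b-1)m+1,\dots,bm\}$. Let $S_b$ and $\bar t_b$ be the averages of $Y_i$ and of $i/n$ over $I_b$.

A \emph{run} consists of $K$ consecutive blocks. To the run starting at block $b$ we fit, entry by entry, the line
\begin{equation}\label{eq:fit}
\hat M_b(t)=\med_{b\le b'<b+K}\{S_{b'}+(t-\bar t_{b'})\hat B_b\},\qquad
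\hat B_b=h^{-1}\med_{b\le b'<b+K-1}(S_{b'+1}-S_{b'}),
\end{equation}
where $\med$ is the lower median.

\emph{Detection.} Scan $b=K+2,\dots,\lfloor n/m\rfloor-2K-1$ in increasing order. Whenever
\[
D_b:=\max_{i\in I_b}|\hat M_{b+1}(i/n)-\hat M_{b-K}(i/n)|_\infty>\nu,
\]
select $b$ and skip the next $2K$ blocks. Let $\hat\iota$ be the number of selected blocks.

\emph{Dating.} For a selected $b$, consider the window $W_b=I_b\cup\dots\cup I_{b+K}$, with end points $t_-=(b-1)h$ and $t_+=(b+K)h$. Put $\hat M^-=\hat M_{b-K-1}$, $\hat M^+=\hat M_{b+K+2}$ and $\hat g=\hat M^+-\hat M^-$. One unused block separates the window from each of these two runs. For an entry $a$ and an ordered pair of entries $e=(a,a')$, possibly equal, define
\begin{equation}\label{eq:w}
v_a=\frac1\nu\begin{pmatrix}\hat g_a(t_-)\\ \hat g_a(t_+)\end{pmatrix},\qquad
Q_e=\det(\mathrm{Id}_2+v_av_a^\top+v_{a'}v_{a'}^\top),\qquad
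w_e=\frac{Q_e^{\log n}}{\sum_{e'}Q_{e'}^{\log n}} .
\end{equation}
A subscript $e$ on a matrix extracts the vector of these two entries. Let $\hat k_e$ minimize, over $k\in W_b$,
\begin{equation}\label{eq:ls}
\sum_{i\in W_b,\,i<k}|Y_{i,e}-\hat M^-_e(i/n)|^2+\sum_{i\in W_b,\,i\ge k}|Y_{i,e}-\hat M^+_e(i/n)|^2 .
\end{equation}
The estimated change point is $n^{-1}$ times a median of the $\hat k_e$ under the weights $w_e$. This yields $\hat s_1<\dots<\hat s_{\hat\iota}$. Set $\hat s_0=0$ and $\hat s_{\hat\iota+1}=1$.

We use pairs because $\hat g_a$ can be large owing to a change of slope, even if entry $a$ does not jump. A pair of nearly maximal volume $Q_e$ always contains an entry that jumps. We use weights rather than a maximizer so that the selection is stable under small perturbations.

\emph{Support recovery.} For $t\in[\hat s_l,\hat s_{l+1})$, the last interval being closed, take the run nearest to $t$ among the runs in that interval that meet no selected window. Let $\hat\Sigma(t)$ be its fit \eqref{eq:fit} at $t$. As in \cite{XCW}, apply the CLIME estimator of \cite{CLL}:
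\[
\hat\Omega(t)\in\arg\min\{|\Omega|_1:\ |\hat\Sigma(t)\Omega-\mathrm{Id}_p|_\infty\le\kappa_p\nu\},
\]
with $\hat\Omega(t)=0$ if the constraint cannot be met. The estimated edge set is
\[
\hat{\mathcal E}(t)=\{(j,k):|\hat\omega_{jk}(t)|\wedge|\hat\omega_{kj}(t)|>2\kappa_p^2\nu\}.
\]

\section{Theoretical results}\label{sec:theory}

Recall \eqref{eq:rho} and define $\pi_n=p/(p_n^*\eta^\beta)$, so that $\pi_n\le(\rho_n/\eta)^\beta$.

\begin{thm}[Change point estimation]\label{thm:cp}
There are constants $K,\Lambda,C_0,\eta_0$, depending only on $(q,A,N,L,c_1)$, with the following property. If $\rho_n\le\eta\le\eta_0$, then for every process in $\cP(C_0\eta)$ and every $x\ge1$,
\begin{gather}
\P(\hat\iota\ne\iota)\le C(\pi_n+n^{-1}),\label{eq:number}\\
\P\Big(\hat\iota=\iota,\ \max_{1\le l\le\iota}n\delta_l^2|\hat s_l-t^{(l)}|>x\Big)\le C(x^{-q/2}+\pi_n+n^{-c}).\label{eq:date}
\end{gather}
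\end{thm}

Each change point is dated at the rate given by its own jump size, which need not be known. When $\hat\iota=\iota$, let $\mathcal J=\bigcup_{l=1}^{\iota}[\hat s_l\wedge t^{(l)},\hat s_l\vee t^{(l)})$ be the set of times assigned to the wrong piece. Its length is controlled by \eqref{eq:date}, and it is empty if $\iota=0$.

\begin{thm}[Uniform recovery of the network]\label{thm:net}
In the setting of Theorem \ref{thm:cp}, with probability at least $1-C(\pi_n+n^{-1})$ we have $\hat\iota=\iota$ and
\[
\sup_{t\in[0,1]\setminus\mathcal J}|\hat\Sigma(t)-\Sigma(t)|_\infty\le\Lambda\eta .
\]
If Assumption \ref{a:sparse} holds, then on the same event, for all $t\in[0,1]\setminus\mathcal J$,
\begin{gather*}
|\hat\Omega(t)-\Omega(t)|_\infty\le2\Lambda\kappa_p^2\eta,\\
\{(j,k):|\omega_{jk}(t)|>4\Lambda\kappa_p^2\eta\}\subset\hat{\mathcal E}(t)\subset\{(j,k):\omega_{jk}(t)\ne0\}.
\end{gather*}
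\end{thm}

Taking $\eta$ to be a large constant multiple of $\rho_n$ makes $\pi_n$ as small as desired. The resulting rates cannot be improved.

\begin{thm}[Lower bounds]\label{thm:low}
Let $c_1\le1/3$. There is a constant $\delta_0>0$ such that, for every $\epsilon\in(0,1/2)$, some $c_\epsilon>0$, all large $n$ and all $p\ge1$, the following hold with $\delta_*=c_\epsilon(\rho_n\wedge1)$.
\begin{enumerate}
\item[(i)] {\bf Detection.} Every estimator has $\P(\hat\iota\ne\iota)\ge1/2-\epsilon$ for some process in $\cP(\delta_*)$.
\item[(ii)] {\bf Estimation.} Every estimator has $\P(\sup_t|\hat\Sigma(t)-\Sigma(t)|_\infty\ge\delta_*)\ge1/2-\epsilon$ for some process in the model with $\iota=0$ and $\sup_t|\Omega(t)|_{L_1}\le C$. The same is true with $\Omega$ in place of $\Sigma$.
\item[(iii)] {\bf Dating.} If $n^{-1/2}\le\delta\le\delta_0$, every estimator has $\P(n\delta^2|\hat s-t^{(1)}|\ge c_\epsilon)\ge1/2-\epsilon$ for some process in $\cP(\delta)$ with $\iota=1$ and $\delta_1=\delta$.
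\end{enumerate}
\end{thm}

For jumps of fixed size, the setting of \cite{XCW}, there is no intermediate regime.

\begin{cor}[Sharp dimension threshold]\label{cor}
Fix $\delta>0$. If $p=o(p_n^*)$, the choice $\eta=\rho_n^{1/2}$ gives, uniformly over $\cP(\delta)$,
\[
\P(\hat\iota=\iota)\to1\qquad\text{and}\qquad\max_l|\hat s_l-t^{(l)}|=O_\P(1/n).
\]
If $p/p_n^*\not\to0$, $\delta\le\delta_0$ and $c_1\le1/3$, then no estimator of $\iota$ is uniformly consistent over $\cP(\delta)$.
\end{cor}

\begin{rem}
The rate \eqref{eq:old} is never faster than $n^{-1/3}$. Corollary \ref{cor} replaces it by $1/n$, already for $\alpha=1$. With variances bounded below, $h_\diamond\to0$ requires $p=o(n^{(q-1)/2}\wedge n^{q(1+2A)/4})$, so the admissible exponent of the dimension is at least quadrupled.

For example, let $q=4$, $A=1/2$ and $\alpha=2$. The condition $p=o(n^{3/2})$ becomes $p=o(n^8\log^4n)$. The covariance rates of \cite{XCW} are at best $n^{-1/3}$ between breaks and $n^{-1/4}$ near them. Both become $(\log n/n)^{2/5}$ for all $p\le n^3$.
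\end{rem}

\begin{rem}
The tuning parameters depend on the model constants, and dating one change point takes $O(mp^4)$ operations. The precision matrix rate is shown to be optimal for bounded $\kappa_p$. We make no claim about the best dependence on a growing $\kappa_p$.
\end{rem}

\section{Proof of main results}\label{sec:proof}

Until the proof of Theorem \ref{thm:low}, assume $\rho_n\le\eta\le\eta_0$. The constants are fixed in the order $K,\Lambda,C_0,\eta_0$. A small $\eta_0$ forces $n$ to be large and $h$ to be small. Put
\[
\gamma=m^{-1/2-A},\qquad \mu=\big(\gamma/(\eta\sqrt{\log n})\big)^r .
\]
The definitions give, for a constant $D=D(q,A)$,
\begin{equation}\label{eq:basic}
m\ge n^{2/3},\quad m\eta^2\ge\log n,\quad \gamma\le\eta m^{-A},\quad h^\alpha\le4\eta,\quad p^4\le n^D,\quad \frac nm\,p\mu\le\pi_n .
\end{equation}
With $X^*=|X_{ij}|\vee|X_{ik}|$, the truncation bias satisfies
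\begin{equation}\label{eq:bias}
|\E Y_{i,jk}-\sigma_{jk}(i/n)|\le\E[(X^*)^2\mathbb I\{X^*>\tau\}]\le2N^r\tau^{2-r}=2N^r\eta .
\end{equation}
By H\"older's inequality, $Y_{i,jk}$ has dependence measure at most $N(\theta_{s,j}+\theta_{s,k})$ in $L^q$, and $x_{ij}^4$ has dependence measure at most $4N^3\theta_{s,j}$ in $L^{r/4}$.

\subsection{Preliminary lemmas}

For a function $Z_i$ of $\cF_i$, write $Z_i^{[s]}=\E(Z_i\mid\varepsilon_{i-s+1},\dots,\varepsilon_i)$, with $Z_i^{[0]}=\E Z_i$ and $Z_i^{[\infty]}=Z_i$. The first lemma is standard; compare \cite{Wu07}.

\begin{lem}\label{lem:mom}
Let $\ell>1$ and $Z_i\in L^\ell$. Suppose that resampling $\varepsilon_{i-k}$ changes $Z_i$ by at most $\vartheta_k$ in $L^\ell$. If $0\le s<s'\le\infty$ and $J$ ranges over the subintervals of an interval of $d$ integers, then
\[
\Big\|\max_J\Big|\sum_{i\in J}(Z_i^{[s']}-Z_i^{[s]})\Big|\Big\|_\ell\le C_\ell\,d^{1/(\ell\wedge2)}\sum_{k\ge s}\vartheta_k .
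\]
\end{lem}

\begin{proof}
For fixed $k$, the variables $Z_i^{[k+1]}-Z_i^{[k]}$ have norm at most $\vartheta_k$. As $i$ decreases, they are martingale differences for $\sigma(\varepsilon_{i-k},\varepsilon_{i-k+1},\dots)$. Apply the inequalities of Doob and Burkholder, and sum over $s\le k<s'$.
\end{proof}

The next lemma gains a logarithm for functions with small support.

\begin{lem}\label{lem:ent}
Let $f\ge0$ be a bounded function of independent variables $\omega_1,\omega_2,\dots$, and let $f^{(s)}$ be its value when $\omega_s$ is replaced by an independent copy $\omega_s'$. Put $\Gamma^2=\sum_s(f-f^{(s)})_+^2$. If $\P(f>0)\le\exp(-1/\epsilon)$ with $0<\epsilon\le1$, then
\[
\E f^r\le C_r\Big\{\epsilon^{r/2}\,\E\Gamma^r+\sum_s\E(f-f^{(s)})_+^r\Big\}.
\]
\end{lem}

\begin{proof}
Let $\E^{(s)}$ integrate over $\omega_s$ only. The tensorization inequality of Lata\l a and Oleszkiewicz \cite{LO} (see also \cite{BBLM}) states that, for bounded $g\ge0$ and $0<\epsilon\le1$,
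\[
\E g^{1+\epsilon}-(\E g)^{1+\epsilon}\le\sum_s\E\big[g^{1+\epsilon}-(\E^{(s)}g)^{1+\epsilon}\big].
\]
It extends from finitely to countably many variables: treat $(\omega_s)_{s>k}$ as one variable, whose term vanishes as $k\to\infty$ by martingale convergence.

Take $g=f^{r/(1+\epsilon)}$. H\"older's inequality gives $(\E g)^{1+\epsilon}\le\P(f>0)^\epsilon\,\E f^r$, so the left side is at least $\E f^r/2$. Since $(\E^{(s)}g)^\epsilon\ge\E^{(s)}g^\epsilon$, the $s$th term on the right is at most the expected conditional covariance of $g$ and $g^\epsilon$. This equals
\[
\E\big[(g-g^{(s)})_+\{g^\epsilon-(g^{(s)})^\epsilon\}\big].
\]
If $f/2\le f^{(s)}<f$, the integrand is at most $4r^2\epsilon f^{r-2}(f-f^{(s)})^2$, because $1-y^t\le2t(1-y)$ for $1/2\le y\le1$ and $t>0$. If $f^{(s)}<f/2$, it is at most $f^r\le2^r(f-f^{(s)})^r$. Hence
\[
\tfrac12\E f^r\le4r^2\epsilon\,\E(f^{r-2}\Gamma^2)+2^r\sum_s\E(f-f^{(s)})_+^r,
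\]
and Young's inequality completes the proof.
\end{proof}

Let $\cG_b=\sigma(\varepsilon_i:(b-2)m<i\le bm)$ and $\tilde S_b=\E(S_b\mid\cG_b)$. We separate failures caused by recent innovations, which the medians remove, from failures caused by the remote past.

\begin{lem}\label{lem:block}
There is $c_0>0$, not depending on $K$, with the following property. For each block $b$ there are events $\cL_{b,a}\in\cG_b$ with $\P(\cL_{b,a})\le n^{-c_0}$, one for each entry $a$, and an event $\cB_b$ with $\P(\cB_b)\le Cp\mu+n^{-2}$, such that outside $\cL_{b,a}\cup\cB_b$,
\[
|\tilde S_{b,a}-\E S_{b,a}|\le\eta,\qquad|S_{b,a}-\tilde S_{b,a}|\le12\eta .
\]
\end{lem}

\begin{proof}
Call an event \emph{local} if it belongs to $\cG_b$ and has probability at most $Cn^{-c}$. For vectors indexed by $I_b$, write $\ip yz=m^{-1}\sum_iy_iz_i$ and $|z|_\ell=(m^{-1}\sum_i|z_i|^\ell)^{1/\ell}$. Inside $\ip\cdot\cdot$, absolute values act coordinatewise.

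List the remote innovations as $\omega_s=\varepsilon_{(b-2)m+1-s}$, $s\ge1$. Let $\E_s$ be expectation given $\mathcal H_s=\cG_b\vee\sigma(\omega_1,\dots,\omega_s)$. Put $x_j=(x_{ij})_{i\in I_b}$, $u_j=\E_0x_j$ and $d_j=x_j-u_j$. For $a=(j,k)$,
\begin{equation}\label{eq:dec}
S_{b,a}-\tilde S_{b,a}=\ip{d_j}{u_k}+\ip{d_k}{u_j}+\{\ip{d_j}{d_k}-\E_0\ip{d_j}{d_k}\}.
\end{equation}

\emph{Step 1: recent innovations.} Let $\varsigma=(r-4)/(r-2)\in(0,1)$, so that $\tau^2\eta=\eta^\varsigma$. Let $s=\lceil m^{\varsigma/4}\rceil$, and let $S'$ be the average of $Y_{i,a}^{[s]}$ over $I_b$. As $S'$ is $\cG_b$-measurable, Lemma \ref{lem:mom} gives
\[
\|\tilde S_{b,a}-S'\|_2\le\|S_{b,a}-S'\|_2\le Cm^{-1/2}s^{-A}\le C\eta s^{-A}.
\]
Cut $I_b$ into intervals of length $s$, the last possibly shorter. The centered sums of $Y_{i,a}^{[s]}$ over alternate intervals are independent and bounded by $2s\tau^2$. Their variances add up to at most $Cm$, by Lemma \ref{lem:mom}. Bernstein's inequality yields
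\[
\P(|S'-\E S'|>\eta/2)\le4\exp\{-cm\eta^2/(1+s\eta^\varsigma)\}\le Cn^{-c},
\]
since $m\eta^2\ge\log n$ and $m\eta^{2-\varsigma}\ge m^{\varsigma/2}$. Thus $\{|\tilde S_{b,a}-\E S_{b,a}|>\eta\}$ is local.

Next, $|u_j|_4^4\le\E_0|x_j|_4^4$ and $\E|x_j|_4^4\le N^4$. Lemma \ref{lem:mom} for $x_{ij}^4$, with $\ell=r/4>1$, and Markov's inequality show that $\{|u_j|_4>N+1\}$ is local.

\emph{Step 2: a moment bound for one row.} Fix $j$ and let $\vartheta_{is}=\theta_{i-(b-2)m-1+s,\,j}$ for $i\in I_b$ and $s\ge1$. All these lags exceed $m$, so the row and column sums of $(\vartheta_{is})$ are at most $\Theta:=Nm^{-A}$. Call a nonnegative random array $\chi$ \emph{admissible} if $\|\chi_{is}\|_r\le C\vartheta_{is}$. An example is $\chi_{is}=|x_{ij}-x_{ij}^{(s)}|$.

For admissible $\chi$, put $W_i=\sum_s\chi_{is}^2/\vartheta_{is}$, with $0/0=0$, and $V(\chi)^2=m^{-1}\Theta|W|_2$. Then $\|W_i\|_q\le C\Theta$. Since $q\ge2$, also $\big\||W|_2\big\|_q\le C\Theta$. Two applications of the Cauchy--Schwarz inequality give, for all vectors $z$ simultaneously,
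\begin{equation}\label{eq:V}
\sum_s\ip{|z|}{\chi_{\cdot s}}^2\le\frac{\Theta}{m^2}\sum_iz_i^2W_i\le V(\chi)^2|z|_4^2,\qquad\text{where }\|V(\chi)\|_r\le C\gamma .
\end{equation}

Now let $f\ge0$ be a bounded function of the innovations with $\P(f>0)\le Cn^{-c}$. Suppose that $(f-f^{(s)})_+\le\ip{|z|}{\chi_{\cdot s}}$ for all $s$, where $\chi$ is admissible, $z$ is random, and $|z|_4\le B$ for a nonrandom $B$. We claim that there is a local event $\cL$ with
\begin{equation}\label{eq:tool}
\E(f^r\,\mathbb I_{\cL^c})\le C(B\gamma)^r(\log n)^{-q}=C(B\eta)^r\mu .
\end{equation}
The event $\cL=\{\P(f>0\mid\cG_b)>n^{-c/2}\}$ is local by Markov's inequality. On $\cL^c$, apply Lemma \ref{lem:ent} conditionally on $\cG_b$ with $1/\epsilon=(c/2)\log n$, and then integrate. By \eqref{eq:V}, $\E\Gamma^r\le C(B\gamma)^r$. Since $|z_i|\le m^{1/4}B$,
\[
\sum_s\E(f-f^{(s)})_+^r\le CB^rm^{-3r/4}\sum_s\Big(\sum_i\vartheta_{is}\Big)^r\le CB^rm^{1-3r/4}\Theta^r\le C(B\gamma)^rm^{1-r/4}.
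\]
As $r>4$, this proves \eqref{eq:tool}.

\emph{Step 3: martingale bounds.} Bercu and Touati \cite[Theorem 2.1]{BT} show that a square integrable martingale $M_k=\sum_{s\le k}\Delta_s$ satisfies
\[
\P\Big(|M_k|\ge x,\ \sum_{s\le k}(\Delta_s^2+\E_{s-1}\Delta_s^2)\le y\Big)\le2\exp\{-x^2/(2y)\}.
\]
For a bounded function $F$ of the innovations, $\E_sF-\E_{s-1}F=\E_s(F-F^{(s)})$. Jensen's inequality and the limit $k\to\infty$ therefore give
\begin{equation}\label{eq:BT}
\P(|F-\E_0F|>x,\ R(F)\le y)\le2\exp\{-x^2/(2y)\},
\end{equation}
where $R(F)=\sum_{s\ge1}(\E_{s-1}+\E_s)(F-F^{(s)})^2$. Define
\[
\bar d_{ij}=\sup_{s\ge0}(\E_sd_{ij}^4)^{1/4},\qquad
\chi^j_{is}=\max_{s'\in\{s-1,s\}}\{\E_{s'}(x_{ij}-x_{ij}^{(s)})^4\}^{1/4},\qquad V_j=V(\chi^j).
\]
The array $\chi^j$ is admissible. We have $d_j-d_j^{(s)}=x_j-x_j^{(s)}$, and $\E_{s'}(d_{ij}^{(s)})^4=\E_{s-1}d_{ij}^4\le\bar d_{ij}^4$ for $s'\in\{s-1,s\}$. Also
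\[
\ip{d_j}{d_k}-\ip{d_j^{(s)}}{d_k^{(s)}}=\ip{d_j-d_j^{(s)}}{d_k}+\ip{d_j^{(s)}}{d_k-d_k^{(s)}}.
\]
The conditional Minkowski and H\"older inequalities, followed by \eqref{eq:V}, yield
\begin{equation}\label{eq:R}
R(\ip{d_j}{u_k})\le2V_j^2|u_k|_4^2,\qquad R(\ip{d_j}{d_k})\le2(V_j|\bar d_k|_4+V_k|\bar d_j|_4)^2 .
\end{equation}

By martingale convergence, $|d_{ij}|\le\bar d_{ij}\le2\tau$ and $\|d_{ij}\|_r\le\sum_s\vartheta_{is}$. Doob's inequality in $L^{r/4}$ gives $\|\bar d_{ij}\|_r\le Cm^{-A}$. It also shows that the array $|\bar d_{ij}-\bar d_{ij}^{(s)}|$ is admissible, because
\[
|\bar d_{ij}-\bar d_{ij}^{(s)}|\le\sup_{s'\ge s}\big\{\E[(x_{ij}-x_{ij}^{(s)})^4\mid\mathcal H_{s'},\omega_s']\big\}^{1/4}.
\]

\emph{Step 4: the linear terms.} Let $Z_j$ be the maximum of $|\ip{d_j}{u_k}|$ over those $k$ with $|u_k|_4\le N+1$, and $Z_j=0$ if there are none. By \eqref{eq:basic}, \eqref{eq:V}, \eqref{eq:BT} and \eqref{eq:R},
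\[
\P(Z_j>\eta)\le\P(V_j>\eta/\log n)+2p\exp(-c\log^2n)\le Cn^{-c}.
\]
Resampling $\omega_s$ changes no $u_k$. Hence \eqref{eq:tool} applies to $f=(Z_j-\eta)_+$, with $z$ the maximizing $u_k$, $\chi_{is}=|x_{ij}-x_{ij}^{(s)}|$ and $B=N+1$. Thus $Z_j\le2\eta$ outside a local event and an event of probability at most $C\mu$.

\emph{Step 5: the quadratic term.} Set $(\ell,y)=(4,(\log n)^{-2})$ if $\tau^2\eta\le(\log n)^{-6}$, and $(\ell,y)=(2,\sqrt\eta)$ otherwise. In both cases $y\ge(\log n)^{-C}$. So $f=(|\bar d_j|_\ell-y)_+$ satisfies $\P(f>0)\le C(m^{-A}/y)^r\le Cn^{-c}$.

Let $z_i=(\bar d_{ij}/|\bar d_j|_\ell)^{\ell-1}$ on $\{f>0\}$, and $z=0$ elsewhere. Convexity of the norm gives $(f-f^{(s)})_+\le\ip z{|\bar d_j-\bar d_j^{(s)}|}$. Moreover $|z|_4\le(2\tau/y)^2$ if $\ell=4$, and $|z|_4\le(2\tau/y)^{1/2}$ if $\ell=2$. Using $\tau^2\eta\le y^3$ in the first case and $\tau\le\eta^{-1/2}$ in the second, we get $|z|_4\le4y/\eta$. By \eqref{eq:tool}, $|\bar d_j|_\ell\le2y$ outside a local event and an event of probability at most $C\mu$. By \eqref{eq:V}, $V_j\le\eta\sqrt{\log n}$ outside an event of probability at most $C\mu$.

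Suppose that these bounds hold for rows $j$ and $k$. If $\ell=2$, the last term of \eqref{eq:dec} has modulus at most $2|\bar d_j|_2|\bar d_k|_2\le8\eta$. If $\ell=4$, then \eqref{eq:R} gives $R(\ip{d_j}{d_k})\le32\eta^2(\log n)^{-3}$. By \eqref{eq:BT}, the probability that, for some $(j,k)$, this inequality holds and the last term of \eqref{eq:dec} has modulus above $\eta$ is at most $2p^2\exp(-\log^3n/64)\le n^{-2}$.

Let $\cL_{b,a}$ be the union of the at most seven local events attached to $a$, $j$ and $k$. Let $\cB_b$ be the union, over all rows and entries, of the other exceptional events. The lemma follows from \eqref{eq:dec}.
\end{proof}

Extend the restriction of $\Sigma$ to the $l$th piece to a function $\Sigma_l$ on $\mathbb R$, by constants if $\alpha=1$ and by tangent lines if $\alpha=2$. Each entry of $\Sigma_l$ is $2NL$-Lipschitz. On any interval of length $y$, it lies within $Cy^\alpha$ of an affine function. Let $\tilde M_b$ be the fit \eqref{eq:fit} computed from the $\tilde S_{b'}$.

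\begin{lem}\label{lem:line}
If the constant $K$ is large enough, there are a constant $C_1$ and an event $\cA$, with $\P(\cA^c)\le C\pi_n+2/n$, on which the following holds. If the run starting at $b$ lies in the $l$th piece and $t$ is within $4Kh$ of that run, then
\[
|\hat M_b(t)-\Sigma_l(t)|_\infty\vee|\tilde M_b(t)-\Sigma_l(t)|_\infty\le C_1\eta .
\]
\end{lem}

\begin{proof}
The fields $\cG_{b'}$ with $b'$ of a given parity are independent. For a given run and entry $a$, the probability that at least $K/5$ of the events $\cL_{b',a}$ occur is therefore at most $2^Kn^{-c_0K/10}$. Fix $K>5$ so large that the sum over all runs and entries is at most $1/n$ for large $n$. Let $\cA$ be the event that this happens for no run and entry, and that no $\cB_{b'}$ occurs. The bound on $\P(\cA^c)$ follows from \eqref{eq:basic}.

The fit is equivariant under addition of affine functions. Fix an entry, and subtract an affine approximation of that entry of $\Sigma_l$ on the $4Kh$-neighborhood of the run. On $\cA$, by Lemma \ref{lem:block} and \eqref{eq:bias}, all but fewer than $K/5$ of the block means are then $O(\eta)$. Since $2K/5<(K-1)/2$, more than half of their successive differences are $O(\eta)$. The fitted slope is thus $O(\eta/h)$. It follows that more than half of the terms in the first median in \eqref{eq:fit} are $O(\eta)$. The same argument applies to $\tilde M_b$.
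\end{proof}

\subsection{Proof of main results}

\begin{proof}[Proof of Theorem \ref{thm:cp}]
Let $n_l=\lceil nt^{(l)}\rceil$, and let $b_l$ be the block containing $n_l$. Take $\Lambda\ge2C_1$, and $\eta_0$ so small that $20Kh\le c_1$.

\emph{Step 1: detection.} Work on $\cA$. If $|b-b_l|>K$ for all $l$, the blocks $b-K,\dots,b+K$ lie in one piece, so $D_b\le2C_1\eta\le\nu$. Evaluating at $i=n_l$ gives $D_{b_l}\ge\delta_l-2C_1\eta-C/n>\nu$ when $C_0$ is large. The scan therefore selects exactly one block for each change point, and it lies in $\{b_l-K,\dots,b_l\}$. This proves \eqref{eq:number}.

For \eqref{eq:date}, take a union bound over $l$ and these $K+1$ blocks. It suffices to analyze the dating step for a fixed $l$ and a fixed, nonrandom $b\in\{b_l-K,\dots,b_l\}$. Then $n_l\in W_b$. On $\cA$, the fits $\hat M^-$ and $\hat M^+$ are within $C_1\eta$ of $\Sigma_{l-1}$ and $\Sigma_l$ on $[t_-,t_+]$.

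\emph{Step 2: almost all weight is on pairs that see the jump.} Let $Q_*=\max_eQ_e$. Call $e$ \emph{large} if $Q_e\ge\exp(-D-1)Q_*$. The other pairs have total weight at most $p^4n^{-D-1}\le1/n$.

Let $G_e$ be the matrix whose determinant is $Q_e$. For vectors in $\mathbb R^2$,
\[
\det\Big(\mathrm{Id}_2+\sum_iv_iv_i^\top\Big)=1+\sum_i|v_i|^2+\sum_{i<j}\det(v_i,v_j)^2 .
\]
Hence, for any entry $a$, we have $Q_e(1+v_a^\top G_e^{-1}v_a)=\det(G_e+v_av_a^\top)\le3Q_*$. For large $e$ it follows that $(v_a^\top z)^2\le C_2\,z^\top G_ez$ for all $z$, where $C_2=3\exp(D+1)$. Take $z=(1-y,y)^\top$ with $0\le y\le1$. Since $\hat g$ is affine,
\[
|\hat g(t)|_\infty^2\le C_2\{\nu^2+|\hat g_e(t)|^2\},\qquad t_-\le t\le t_+ .
\]
On $\cA$, the left side is at least $\delta_l^2/4$ at $t=n_l/n$ and at $t=(n_l-1)/n$. If $C_0/\Lambda$ is large, then with $c_2=(8C_2)^{-1/2}$ every large $e$ satisfies
\begin{equation}\label{eq:sees}
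|\hat g_e(n_l/n)|\wedge|\hat g_e((n_l-1)/n)|\ge c_2\delta_l .
\end{equation}

\emph{Step 3: least squares for one pair.} Let $d_0=x/\delta_l^2$ and $c_3=c_2/100$. For a matrix sequence $Z$, let $T_e(Z;d)$ be the maximum of $|\sum_{i\in J}Z_{i,e}|$ over subintervals $J$ of $W_b\cap[n_l-d,n_l+d)$. Define
\begin{align*}
F_e&=\{T_e(Y^{[m]}-\E Y;d)>c_3\delta_ld\text{ for some integer }d>d_0\},\\
F_e'&=\{T_e(Y-Y^{[m]};d)>c_3\delta_ld\text{ for some integer }d>d_0\}.
\end{align*}
Apply Lemma \ref{lem:mom} with $\ell=q$ on each range $2^kd_0<d\le2^{k+1}d_0$ and sum over $k\ge0$. This gives
\begin{equation}\label{eq:F}
\P(F_e)\le Cx^{-q/2},\qquad\P(F_e')\le Cm^{-qA}.
\end{equation}

We claim that $|\hat k_e-n_l|\le d_0$ on $\cA\setminus(F_e\cup F_e')$ whenever $e$ is large. Let $k=n_l+d\in W_b$ with $d>d_0$. Write $g_i=\hat g_e(i/n)$ and $G=\max_{n_l\le i<k}|g_i|$, so that $G\ge c_2\delta_l$ by \eqref{eq:sees}. The criterion \eqref{eq:ls} at $k$ minus its value at $n_l$ is
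\begin{equation}\label{eq:diff}
\sum_{n_l\le i<k}\big\{|g_i|^2+2g_i^\top(\E Y_{i,e}-\hat M_e^+(i/n))+2g_i^\top(Y_{i,e}-\E Y_{i,e})\big\}.
\end{equation}
If $d\ge2$, write $g_i=g'+y_ig''$ with $y_i$ equally spaced from $-1$ to $1$. Then
\[
d^{-1}\sum_i|g_i|^2\ge|g'|^2+|g''|^2/3\ge(|g'|+|g''|)^2/4\ge G^2/4,
\]
and the final bound is trivial for $d=1$. The second terms in \eqref{eq:diff} contribute at most $CdG\eta$ in modulus, by \eqref{eq:bias} and Lemma \ref{lem:line}. The sequence $(g_i)$ has total variation at most $2G$. Summation by parts therefore bounds the contribution of the third terms by $6G\,T_e(Y-\E Y;d)\le12c_3G\delta_ld$.

So \eqref{eq:diff} is at least $dG(c_2\delta_l/4-C\eta-12c_3\delta_l)$, which is positive when $C_0$ is large. The case $k=n_l-d$ is symmetric, and the claim follows.

\emph{Step 4: the weights do not favor pairs with bad noise.} Define $\tilde Q_e,\tilde w_e$ by \eqref{eq:w} with $\tilde M$ in place of $\hat M$. Define nonrandom $\bar Q_e,\bar w_e$ with $\Sigma_l-\Sigma_{l-1}$ in place of $\hat g$.

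We have $\log Q_e=\sum_{i=1}^2\log(1+s_i^2)$, where $s_1,s_2$ are the singular values of the matrix $(v_a,v_{a'})$. Hence $\log Q_e$ is a $2$-Lipschitz function of that matrix in operator norm. On $\cA$, both $\log Q_e$ and $\log\tilde Q_e$ are thus within $8C_1/\Lambda$ of $\log\bar Q_e$. Put $c_4=qA/4$ and require $\Lambda\ge16C_1/c_4$. Then
\begin{equation}\label{eq:dom}
w_e\vee\tilde w_e\le n^{c_4}\bar w_e\qquad\text{for all $e$, on }\cA .
\end{equation}

Medians are $1$-Lipschitz in the maximum norm. So $|\log Q_e-\log\tilde Q_e|$ is at most $C/\eta$ times the largest of $4K$ variables of the form $|S_{b',a}-\tilde S_{b',a}|$. The block average of $Y^{[m]}_{i,a}$ is $\cG_{b'}$-measurable, so Lemma \ref{lem:mom} bounds the $L^q$ norm of each such variable by $C\gamma\le C\eta m^{-A}$. Hence
\[
F_e''=\{|\log Q_e-\log\tilde Q_e|>1/\log n\}
\]
has probability at most $C(m^{-A}\log n)^q$.

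Call $e$ \emph{irregular} if $F_e'\cup F_e''$ occurs, and \emph{regular} otherwise. By \eqref{eq:F} and $m\ge n^{2/3}$, each pair is irregular with probability at most $Cn^{-2c_4}$. Use \eqref{eq:dom} and Markov's inequality for the nonrandom weights $\bar w$. On $\cA$, outside an event of probability $Cn^{-c_4}$, the irregular pairs have total weight at most $1/8$ under both $w$ and $\tilde w$. In that case
\[
\sum_eQ_e^{\log n}\ge\tfrac78\exp(-1)\sum_e\tilde Q_e^{\log n},
\]
and therefore $w_e\le9\tilde w_e$ for every regular $e$.

The weights $\tilde w$ depend only on the $\varepsilon_i$ with $i\le(b-2)m$ or $i>(b+K)m$. The events $F_e$ depend only on the remaining innovations. By independence and \eqref{eq:F},
\[
\E\sum_e\tilde w_e\mathbb I_{F_e}=\sum_e\E(\tilde w_e)\,\P(F_e)\le Cx^{-q/2}.
\]
So, outside a further event of probability $Cx^{-q/2}$, the regular pairs for which $F_e$ occurs have total $w$-weight at most $1/8$.

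Off these exceptional events, Steps 2 and 3 show that the pairs with $|\hat k_e-n_l|>d_0$ have weight at most $1/4+1/n<1/2$. The weighted median then satisfies $|n\hat s_l-n_l|\le d_0$. Since $\delta_l\le2N^2$, we obtain $n\delta_l^2|\hat s_l-t^{(l)}|\le x+4N^4$. Rescaling $x$ proves \eqref{eq:date}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:net}]
On $\cA$, we have $\hat\iota=\iota$ and the $l$th selected window contains $n_l$. Let $t\notin\mathcal J$ belong to the $l$th estimated piece. Then $t$ and the run defining $\hat\Sigma(t)$ both lie in the $l$th true piece, at distance at most $(K+2)h$. Lemma \ref{lem:line} gives $|\hat\Sigma(t)-\Sigma(t)|_\infty\le C_1\eta\le\nu$.

The rest is the argument of \cite{CLL}; we suppress $t$. The matrix $\Omega$ is feasible. The program separates over columns, so $|\hat\Omega|_{L_1}\le\kappa_p$. Hence
\[
|\hat\Omega-\Omega|_\infty\le\kappa_p|\Sigma\hat\Omega-\mathrm{Id}_p|_\infty
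\le\kappa_p\big(|\hat\Sigma\hat\Omega-\mathrm{Id}_p|_\infty+\kappa_p|\hat\Sigma-\Sigma|_\infty\big)\le2\kappa_p^2\nu .
\]
Both inclusions follow from this bound and the symmetry of $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
It suffices to construct processes that satisfy Assumptions \ref{a:dep} and \ref{a:smooth} with some constants depending only on $(q,A)$. Multiplying them by a small constant meets the given $N$ and $L$, and changes jumps and separations by constant factors. We use that the two error probabilities of a test between $P$ and $P'$ sum to at least $1-\mathrm{TV}(P,P')$, and that $\mathrm{TV}^2\le\chi^2$. It is enough to obtain $\mathrm{TV}\le C\epsilon$.

For (i) and (ii), let $\delta=c'(\rho_n\wedge1)$ with $c'=c'(\epsilon)$ small, and let $m=\lceil n\delta^{1/\alpha}\rceil$. For large $n$,
\begin{equation}\label{eq:lowbasic}
m\ge n^{2/3},\qquad m\delta^2\ge1,\qquad n\delta\le m\le n/12 .
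\end{equation}
Let $i_v=\lceil n/3\rceil+2mv$ for $0\le v<k_0:=\lfloor n/(6m)\rfloor$. On $[0,1]$, let $\varphi(y)=(1-y)^3$ for (i) and $\varphi(y)=64y^3(1-y)^3$ for (ii). Set $\varphi=0$ elsewhere, and
\[
f_v(t)=\delta\varphi((nt-i_v)/m).
\]
In case (i), $f_v$ has one jump, of size $\delta$, at $i_v/n\in[1/3,2/3]$. In case (ii), it has no jump and its maximum is $\delta$. Apart from the jump, $f_v$ is $\mathcal C^2$ with $|f_v'|\le C$, and $|f_v''|\le C$ if $\alpha=2$.

We construct a null law $P_0$ with $\Sigma\equiv\mathrm{Id}_p$, and alternatives $P_{vj}$ whose covariance function differs from it only in that $\sigma_{jj}=1+f_v$. In case (ii), the null is separated from each alternative by $\delta$ in $\Sigma$ and by $\delta/(1+\delta)$ in $\Omega$. So (i) and (ii) follow once $P_0$ is within $C\epsilon$ of a mixture of alternatives.

\emph{Case 1: $\rho_n$ equals the first term in \eqref{eq:rho}.} Use independent Gaussian observations and $j=1$. For $|y|\le1/2$, the likelihood ratio of $N(0,1+y)$ to $N(0,1)$ has second moment $(1-y^2)^{-1/2}\le\exp(y^2)$. The $f_v$ have disjoint supports, so the uniform mixture over $v$ has $\chi^2\le k_0^{-1}\exp\{(m+1)\delta^2\}$. Here $k_0\ge n^{1/6}$ and $(m+1)\delta^2\le3c'^2\log n$. Hence $\chi^2\to0$ if $c'$ is small.

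\emph{Case 2: $\rho_n$ equals the second term.} Let $\varepsilon_i=(U_{ij},\zeta_{ij})_{j\le p}$ have independent standard normal components, and put
\[
\xi_{i,j}=\Big(\frac2{m+1}\Big)^{1/2}\sum_{s=1}^m\sin\Big(\frac{\pi s}{m+1}\Big)\zeta_{i-s,j}.
\]
These variables are standard normal, and $\|\xi_{i+1,j}-\xi_{i,j}\|_2\le C/m$. Resampling one innovation changes $\xi_{i,j}$ by at most $Cm^{-1/2}$ in $L^2$. Define $\mu$ and $u$ by
\[
\mu=\Big(\frac{m^{-1/2-A}}{\delta\sqrt{\log n}}\Big)^r=\P(\xi_{0,1}\ge u).
\]
By \eqref{eq:lowbasic} and $q>2$, we have $n^{-C}\le\sqrt\mu\le(m\delta^2)^{-1}m^{-qA}$. In particular $u\asymp\sqrt{\log n}$.

Let $g(y)=1\wedge\{1+u(y-u)\}_+$. This function is $u$-Lipschitz, vanishes below $u-1/u$, and equals $1$ on $[u,\infty)$. Let $\xi,\xi'$ be jointly Gaussian standard normal variables with $\sigma=\|\xi-\xi'\|_2\le1/u$. Then $|\xi-\xi'|\le\sigma^2|\xi|/2+\sigma|\zeta|$ for a standard normal $\zeta$ independent of $\xi$. Gaussian tail bounds give $\E|\xi|^k\mathbb I\{\xi>u-1/u\}\le Cu^k\mu$ for $k\in\{0,2,r\}$. Using the symmetry between $\xi$ and $\xi'$, we obtain
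\begin{equation}\label{eq:g}
\|g(\xi)-g(\xi')\|_k\le Cu\sigma\mu^{1/k},\qquad k\in\{2,r\}.
\end{equation}
Put $\bar g=(g-\E g(\xi))/(1-\E g(\xi))$. It also satisfies \eqref{eq:g} and equals $1$ on $[u,\infty)$. Moreover $|\bar g|\le1$, $\E\bar g(\xi)=0$ and $\|\bar g(\xi)\|_2\le C\sqrt\mu$.

The null process must be Lipschitz in time, so we replace the jump by a short ramp. Let $w=\epsilon^2/\delta^2$. Put $\psi_d=\delta\varphi(d/m)\min\{1,(d+1)/w\}$ for $d\ge0$, and $\psi_d=0$ for $d<0$. Define
\[
G_j(\cF_0;i/n)=\sum_v\psi_{i-i_v}\,\bar g(\xi_{i_v-i,j}),
\]
interpolate linearly in $t$, and set $H_j(\cF_0;t)=\{1+G_j(\cF_0;t)\}^{1/2}U_{0j}$. At most one $v$ contributes at each $t$, so $|G_j|\le\delta\le1/2$. The process is causal and centered, and $\Sigma\equiv\mathrm{Id}_p$.

We check the assumptions. Clearly $\|H_j\|_r\vee\theta_{0,j}\le C$, and $\theta_{s,j}=0$ for $s>2m$. For $1\le s\le2m$, \eqref{eq:g} gives
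\[
\theta_{s,j}\le C\delta um^{-1/2}\mu^{1/r}\le Cm^{-1-A}.
\]
This verifies Assumption \ref{a:dep}. Next, $|\psi_{d+1}-\psi_d|\le C\delta(1/w+1/m)$. By \eqref{eq:g} and \eqref{eq:lowbasic}, the $L^2$ Lipschitz constant of $H_j$ in $t$ is at most
\[
Cn\delta\sqrt\mu\Big(\frac1w+\frac um\Big)\le C\,\frac{n\delta}m\big(\epsilon^{-2}m^{-qA}+u\sqrt\mu\big)=o(1).
\]
Thus Assumption \ref{a:smooth} holds with $\iota=0$. Call this law $P_0$. Define $P_{vj}$ by replacing the $v$th term of $G_j$ with the nonrandom function $f_v(t)$. The same bounds, together with those on $f_v$, show that $P_{vj}$ belongs to the model.

Under $P_0$, the observations are
\[
X_{ij}=\Big\{1+\sum_v\psi_{i-i_v}\,\bar g(\xi_{i_v,j})\Big\}^{1/2}U_{ij}.
\]
The $pk_0$ variables $\xi_{i_v,j}$ are independent of one another and of the $U_{ij}$. Let $P'_{vj}$ be the law of the data conditional on $\xi_{i_v,j}\ge u$, and let $\bar P'$ be the uniform mixture of these laws. On the space of innovations, the mixture has density $(pk_0\mu)^{-1}\sum_{v,j}\mathbb I\{\xi_{i_v,j}\ge u\}$. Therefore
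\begin{equation}\label{eq:chi}
\chi^2(\bar P',P_0)\le\frac1{pk_0\mu}\le C\,\frac{p_n^*\delta^\beta}p .
\end{equation}
The right side is at most $Cc'^\beta\le\epsilon^2$ for small $c'$.

Finally, $P_{vj}$ and $P_{vj}'$ differ only in the variances of the $X_{i_v+d,j}$ with $1\le d+1<w$. There are at most $w$ of these variables. Under both laws they are Gaussian and independent of all other observations, and their variances differ by at most $\delta$. Pinsker's inequality gives $\mathrm{TV}(P_{vj},P_{vj}')\le C\delta\sqrt w=C\epsilon$. This proves (i) and (ii).

For (iii), use independent Gaussian coordinates of variance $1$, except that $\sigma_{11}(t)=1+\delta\,\mathbb I\{t\ge t^{(1)}\}$. Compare $nt^{(1)}=\lfloor n/2\rfloor$ with $nt^{(1)}=\lfloor n/2\rfloor-\epsilon^2/(4\delta^2)$. Both change points lie in $[1/3,2/3]$. The two laws differ in at most $\epsilon^2/(4\delta^2)$ observations, so their total variation distance is at most $C\epsilon$. The change points are $\epsilon^2/(4n\delta^2)$ apart, which proves (iii).
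\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $p=o(p_n^*)$, then $\eta=\rho_n^{1/2}\to0$ and $\pi_n\le\rho_n^{\beta/2}\to0$. Theorem \ref{thm:cp} gives the first statement.

Otherwise, $p_n^*/p$ is bounded along a subsequence. Use the construction of Case 2 for part (i), with $\delta$ fixed and $w=1$. Condition \eqref{eq:lowbasic} still holds for large $n$, and now $P_{vj}=P_{vj}'$. By \eqref{eq:chi}, $\chi^2(\bar P',P_0)$ is bounded along the subsequence. The Cauchy--Schwarz inequality gives
\[
\bar P'(\hat\iota=1)^2\le\{1+\chi^2(\bar P',P_0)\}\,P_0(\hat\iota=1).
\]
For a uniformly consistent estimator, the left side would tend to $1$ and the right side to $0$, which is impossible.
\end{proof}

\end{document}
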